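\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\title{Off-Policy Natural Actor-Critic with Linear Function Approximation:\\ The Optimal Exponent of the Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study off-policy natural actor-critic with linear function approximation. The data are one trajectory of an arbitrary exploratory behavior policy, and the features need only approximate the $Q$-functions of softmax policies. Existing guarantees in this setting are exponential in the effective horizon, even when the behavior policy is uniform. We give an algorithm whose last iterate is $\epsilon$-optimal, up to a function approximation bias, after $\tilde{\mathcal O}(\epsilon^{-2}(8D)^{\max\{1,p\}})$ samples, where polynomial factors in the horizon, the dimension and the mixing time are omitted. Here $D$ measures feature coverage, $p=\log\zeta_0/(2\log(1/\gamma))$, $\gamma$ is the discount factor, and $\zeta_0$ is the largest importance ratio of the \emph{initial} policy alone. In particular, the sample complexity is polynomial whenever the behavior policy is itself a softmax policy. We also prove that, for every $p$, no algorithm can improve the exponent $\max\{1,p\}$. The analysis does not require the critic to identify the $Q$-functions of the iterates. Instead it traces each iterate back to the initial policy along the natural policy gradient flow.
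\end{abstract}

\section{Introduction}\label{sec:intro}

In reinforcement learning (RL), an agent must find a good policy from observed transitions and rewards. Natural actor-critic (NAC) does so by alternating two steps: a critic fits the $Q$-function of the current policy, and an actor shifts the policy toward actions with high fitted value. When new experiments are costly or unsafe, the samples come from a fixed behavior policy, and the method is called off-policy.

Large problems also require function approximation. Together with off-policy sampling and bootstrapping, this forms the deadly triad, under which temporal-difference (TD) learning may diverge. Chen, Khodadadian and Maguluri \cite{CKM} obtained a convergent off-policy NAC with linear features by using multi-step returns with importance sampling. They proved a sample complexity of $\tilde{\mathcal O}(\epsilon^{-3})$, which Chen and Maguluri \cite{CM} lowered to $\tilde{\mathcal O}(\epsilon^{-2})$.

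These rates hide a very large constant. The bound of \cite{CKM} contains a factor of at least
\begin{equation}\label{eq:old}
\kappa_{b,\min}^{-(2p_{\max}-1)},\qquad p_{\max}=\frac{\log\zeta_{\max}}{2\log(1/\gamma)}.
\end{equation}
Here $\kappa_{b,\min}\le 1/(|\mathcal S||\mathcal A|)$ is the smallest stationary probability of a state-action pair, and $\zeta_{\max}\ge|\mathcal A|$ is the largest importance ratio of any policy. Thus the size of the state-action space is raised to a power proportional to the horizon $H=1/(1-\gamma)$. In this paper we determine how much of this cost is necessary.

\subsection{Main Contributions}

\textbf{A Smaller Exponent for Off-Policy NAC.} Under the same assumption as \cite{CKM}, we replace (\ref{eq:old}) by $(8D)^{\max\{1,p\}}$. The rate is $\epsilon^{-2}$, and the guarantee holds for the last iterate with high probability (Theorem \ref{thm:NAC} and Corollary \ref{co:sc}). The base $D$ depends on feature coverage and need not grow with the number of states. The exponent $p$ is defined like $p_{\max}$, but with the importance ratio of one softmax policy that the user chooses. For a uniform behavior policy, or any other softmax behavior policy, $p=0$ and the bound is polynomial.

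\textbf{A Matching Lower Bound.} Even with three features and no approximation error, every algorithm needs $\Omega(\epsilon^{-2}(D/92)^{\max\{1,p\}})$ samples (Theorem \ref{thm:lower}). Moreover, $e^{\Omega(H)}$ samples can be necessary with two actions, each played with probability at least $1/4$.

\textbf{A Critic with Fixed Weights.} Our critic is a one-step least-squares method whose sample weights are computed once, for the initial policy. We never show that it evaluates later policies accurately. We show that a small projected Bellman residual at every iteration is enough for the actor.

The new bound has a function approximation bias of a different form, which is not smaller on every instance. We discuss this and the other costs of the method after Corollary \ref{co:sc}.

\subsection{Related Literature}

\textbf{Natural Policy Gradient.} The actor update is due to Kakade \cite{Kakade}, and its finite-time behavior with softmax policies was analyzed in \cite{AKLM}. M\"uller and Cayci \cite{MC} showed that the continuous-time flow passes through the solutions of the entropy-regularized problems. Our Lemma \ref{le:flow} is an approximate form of their observation, which we apply backward in time from each iterate.

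\textbf{TD-Learning.} Our critic builds on least-squares TD \cite{BB,LP}. Its weights are a variant of the emphatic weights of \cite{SMW}, with the truncation studied in \cite{ZW} and the decay threshold $\gamma^2$ identified in \cite{HTMM}. In those works the weights belong to the policy being evaluated. General off-policy guarantees for least-squares TD, such as \cite{AHKJ}, depend on the inverse of the TD matrix of that policy. Van der Laan and Kallus \cite{LK} prove that the soft Bellman operator contracts locally in an occupancy norm, and they anneal the temperature while estimating a new occupancy ratio at each stage. Theorem \ref{thm:critic}(2) is a relative of their local contraction, but we need it only at the initial policy.

\textbf{Off-Policy Actor-Critic.} The closest results are \cite{CKM,CM}; see Table \ref{table}. The generalized importance factors of \cite{CM} can reduce the exponential variance, at the price of an additional bias that persists with exact features. For tabular problems, \cite{HC} obtains the rate $\epsilon^{-2}$ with a single loop.

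\textbf{Offline RL with Linear $Q$-Functions.} When the $Q$-function of \emph{every} policy is linear, learning from arbitrarily distributed transitions is hard \cite{WFK,AJX,FKSX}. With complete episodes and a coverage condition, polynomially many samples suffice \cite{TWS}, and Zheng \cite{Zheng} recently gave an efficient algorithm. These positive results use the linearity of $Q^\pi$ for policies outside the softmax class, and Theorem \ref{thm:lower} shows that they have no analogue under the hypothesis of \cite{CKM}. A lower bound for evaluating a single policy from trajectories appears in \cite{JRSW}. Our hard instances borrow from \cite{AJX} the device of a feature that grows by $1/\gamma$ per step.

\begin{table}[t]
\centering
\caption{Sample complexity from one trajectory when there is no approximation error. Logarithms and polynomial factors in $H$, $d$ and the mixing time are omitted.}\label{table}
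\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Reference & General behavior policy & Uniform behavior policy\\\hline
\cite{CKM} & at least $\epsilon^{-3}\lambda_{\min}^{-3}\kappa_{b,\min}^{-(2p_{\max}-1)}$ & exponential in $H$\\\hline
\cite{CM}, unbiased critic & $\epsilon^{-2}\times$ a factor exponential in $H$ & exponential in $H$\\\hline
Corollary \ref{co:sc} & $\epsilon^{-2}(8D)^{\max\{1,p\}}$ & $\epsilon^{-2}D$\\\hline
Lower bound, Theorem \ref{thm:lower} & $\epsilon^{-2}(D/92)^{\max\{1,p\}}$ & \\\hline
\end{tabular}
\end{table}

\section{Main Results}\label{sec:main}

Section \ref{subsec:prelim} fixes the setting. Sections \ref{subsec:critic} and \ref{subsec:actor} describe the critic and the full algorithm. Section \ref{subsec:bounds} states the finite-sample bounds, and Section \ref{subsec:sc} gives upper and lower bounds on the sample complexity.

\subsection{Preliminaries}\label{subsec:prelim}

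Consider a Markov decision process (MDP) with finite state space $\mathcal S$, finite action space $\mathcal A$, transition kernel $P$, mean reward $\mathcal R$ and discount factor $\gamma\in(0,1)$. Observed rewards lie in $[-1,1]$ and may be random. We write $V^\pi,Q^\pi$ for the value functions of a policy $\pi$, and $V^*,Q^*$ for the optimal ones. All are bounded by $H=1/(1-\gamma)$ in absolute value. For a function $v$ of the state, $(Pv)(s,a)$ is its expectation at the next state. The matrix $P_\pi$ is the transition matrix of state-action pairs under $\pi$.

The features $\phi(s,a)\in\mathbb R^d$ are the rows of a matrix $\Phi$ with full column rank. The softmax policies are
\[
\pi_\theta(a|s)=\exp\big(\phi(s,a)^\top\theta-\Lambda_\theta(s)\big),\qquad
\Lambda_\theta(s)=\log\sum_{a}e^{\phi(s,a)^\top\theta}.
\]
Let $\phi(s,\pi)=\sum_a\pi(a|s)\phi(s,a)$, so that $\nabla_\theta\Lambda_\theta(s)=\phi(s,\pi_\theta)$. The approximation error is
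\[
\xi=\sup_\theta\min_w\|Q^{\pi_\theta}-\Phi w\|_\infty .
\]
It is at most the error $\xi_{\mathrm{TD}}$ used in \cite{CKM}, which has a TD fixed point in place of the best $w$.

The data are a single trajectory $\{(S_k,A_k,R_k)\}$ of a known behavior policy $\pi_b$, started anywhere. We make the same assumption as \cite{CKM}.

\begin{assumption}\label{as:MC}
All probabilities $\pi_b(a|s)$ are positive, and the chain $\{S_k\}$ is irreducible and aperiodic.
\end{assumption}

Let $\kappa_b$ be the stationary distribution of $(S_k,A_k)$. Let $t_\alpha$ be the first time at which the law of $S_k$ is within total variation distance $\alpha$ of stationarity from every start. With $\tmix=t_{1/4}$, we have $t_\alpha\le\tmix\lceil\log_2(1/\alpha)\rceil$ \cite{LevinPeres}.

Let $\Sigma=\E_{\kappa_b}[\phi\phi^\top]$, with smallest eigenvalue $\lambda_{\min}$. The algorithm is given a number
\[
D\ \ge\ D_*:=\max_{s,a}\phi(s,a)^\top\Sigma^{-1}\phi(s,a).
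\]
We always have $d\le D_*\le1/\kappa_{b,\min}$, so the lower bound on $\kappa_{b,\min}$ that \cite{CKM} requires supplies such a number. If $\|\phi(s,a)\|_2\le1$ for all $(s,a)$, then also $D_*\le1/\lambda_{\min}$. Writing $\|u\|_M^2=u^\top Mu$, we have
\begin{equation}\label{eq:leverage}
\phi(s,a)\phi(s,a)^\top\preceq D\Sigma,\qquad \|\Phi u\|_\infty\le\sqrt D\,\|u\|_\Sigma .
\end{equation}

Finally, fix an initial parameter $\theta_0$, put $\pi_0=\pi_{\theta_0}$, and define
\[
\zeta_0=\max_{s,a}\frac{\pi_0(a|s)}{\pi_b(a|s)},\qquad
p=\frac{\log\zeta_0}{2\log(1/\gamma)},\qquad
L=2+\max_{s,a}\log\frac1{\pi_0(a|s)} .
\]
The choice $\theta_0=0$ is always available, and gives $\zeta_0=\zeta_{\max}/|\mathcal A|$ and $L=2+\log|\mathcal A|$. If $\pi_b$ is a softmax policy, the choice $\pi_0=\pi_b$ gives $p=0$.

\subsection{Off-Policy Least-Squares TD-Learning with Fixed Weights}\label{subsec:critic}

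Let $\rho_j=\pi_0(A_j|S_j)/\pi_b(A_j|S_j)$. The weight $m_k$ of the $k$-th sample is defined by
\begin{equation}\label{eq:weights}
n=\left\lceil\frac{\log(8D)}{2\log(1/\gamma)}\right\rceil,\qquad
c_i=\gamma^{2i}\Big(1+\frac in\Big),\qquad
m_k=\sum_{i=0}^{n-1}c_i\prod_{j=k-i+1}^{k}\rho_j .
\end{equation}
Then $1\le m_k\le\Gamma:=2\sum_{i<n}(\gamma^2\zeta_0)^i$. Since $\zeta_0=\gamma^{-2p}$ and $\gamma^{-2(n-1)}\le8D$, we have
\begin{equation}\label{eq:Gamma}
n\le H\log(8D),\qquad D\Gamma\le \frac n4\,(8D)^{\max\{1,p\}} .
\end{equation}
If $\pi_0=\pi_b$, the weights are constant and no importance sampling takes place.

We use $2N$ transitions and average over the second half. Write $\Eh[Z_k]=N^{-1}\sum_{k=N}^{2N-1}Z_k$ and $\phi_k=\phi(S_k,A_k)$, and let
\begin{gather*}
\bar m=\Eh[m_k],\qquad \hat C=\Eh[m_k\phi_k\phi_k^\top],\qquad \hat b=\Eh[m_k\phi_kR_k],\\
\hat A(\theta)=\Eh\big[m_k\phi_k(\phi_k-\gamma\phi(S_{k+1},\pi_\theta))^\top\big].
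\end{gather*}
With $\|\cdot\|_*=\|\cdot\|_{\hat C^{-1}}$, the critic minimizes the projected Bellman residual over an ellipsoid:
\begin{equation}\label{eq:critic}
\textsc{critic}(\theta)\in\argmin_w\Big\{\|\hat A(\theta)w-\hat b\|_*\ :\ \|w\|_{\hat C}\le3H\sqrt{\bar m}\Big\}.
\end{equation}
The matrix $\hat A(\theta)$ is allowed to be singular, and any minimizer may be returned.

The analysis rests on the fact that $\hat A(\theta)$ is the Jacobian of the map
\[
F(\theta)=\Eh\big[m_k\phi_k\big(\phi_k^\top\theta-\gamma\Lambda_\theta(S_{k+1})\big)\big].
\]
Hence moving $\theta$ along any approximate solution of $\hat A(\theta)w=\hat b$ moves $F(\theta)$ approximately along the fixed vector $\hat b$.

\subsection{Off-Policy NAC with Linear Function Approximation}\label{subsec:actor}

Algorithm \ref{algo} combines this critic with the usual natural policy gradient step. All iterations share the same samples.

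\begin{algorithm}[h]
\caption{Off-Policy Natural Actor-Critic with Fixed Weights}\label{algo}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $T$, $\beta$, $D$, $\theta_0$, $\pi_b$, and one trajectory of $2N$ transitions
\STATE Compute $m_k$, $\bar m$, $\hat C$ and $\hat b$; if $\hat C$ is singular, return $\theta_0$
\FOR{$t=0,1,\dots,T-1$}
\STATE $w_t=\textsc{critic}(\theta_t)$
\STATE $\theta_{t+1}=\theta_t+\beta w_t$
\ENDFOR
\STATE \textbf{Output:} $\theta_T$
\end{algorithmic}
\end{algorithm}

An iteration takes $\mathcal O(Nd(d+|\mathcal A|))$ operations to form $\hat A(\theta_t)$, followed by one convex least-squares problem in $d$ variables. We abbreviate $\pi_{\theta_t}$ to $\pi_t$.

\subsection{Finite-Sample Convergence Guarantees}\label{subsec:bounds}

For $\delta\in(0,1)$, let $\ell=n+t_{\delta/(4N)}$ and $\iota=d\log(45HN)+\log(2/\delta)$. The first theorem concerns the critic.

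\begin{theorem}\label{thm:critic}
Suppose that Assumption \ref{as:MC} holds and that $N\ge384\,\ell n^2D\Gamma\log(24d\ell/\delta)$. With probability at least $1-\delta$, we have $\bar m\le3n$ and $\hat C\succeq\frac78\Sigma$, and the following two statements hold.
\begin{enumerate}[(1)]
\item For all $\theta$ with $\|\Phi(\theta-\theta_0)\|_\infty\le\sqrt N$ and all $w\in\mathbb R^d$,
\[
\|\hat A(\theta)w-\hat b\|_*\le2\sqrt{3n}\,\|\Phi w-Q^{\pi_\theta}\|_\infty+4H\sqrt{\Gamma\iota/N}.
\]
\item For all $\theta$ with $\|\Phi(\theta-\theta_0)\|_\infty\le1$,
\[
\|\Phi(\theta-\theta_0)\|_\infty\le\sqrt{20nD}\,\|F(\theta)-F(\theta_0)\|_* .
\]
\end{enumerate}
\end{theorem}

Part (1) says that problem (\ref{eq:critic}) has a small optimal value on a very large set of policies. Part (2) is the only identifiability statement we need, and it concerns a neighborhood of $\theta_0$ alone. Together they give our main result.

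\begin{theorem}\label{thm:NAC}
On the event of Theorem \ref{thm:critic}, the following holds for all $\beta>0$ and $T\ge1$. If
\begin{equation}\label{eq:condition}
40\,\beta T\sqrt D\,\Big(\underbrace{n\xi}_{\mathcal E_1:\ \text{approximation}}
+\underbrace{H\sqrt{n\Gamma\iota/N}}_{\mathcal E_2:\ \text{sampling}}
+\underbrace{8\beta H^2n^2D}_{\mathcal E_3:\ \text{discretization}}\Big)\le1,
\end{equation}
then the output of Algorithm \ref{algo} satisfies
\begin{equation}\label{eq:main}
\|V^*-V^{\pi_T}\|_\infty\le\frac{L}{(1-\gamma)\beta T}+\frac{4\xi}{1-\gamma}.
\end{equation}
\end{theorem}

The first term of (\ref{eq:main}) is the rate of the exact natural policy gradient flow after time $\beta T$. Condition (\ref{eq:condition}) specifies how long the algorithm is guaranteed to keep this rate. The terms $\mathcal E_2$ and $\mathcal E_3$ vanish as $N\to\infty$ and $\beta\to0$. The term $\mathcal E_1$ does not, so it limits $\beta T$ and determines the final bias.

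\subsection{Sample Complexity Analysis}\label{subsec:sc}

Below, $\tilde{\mathcal O}$ hides powers of the logarithms of its argument and of $1/\delta$.

\begin{corollary}\label{co:sc}
Suppose that Assumption \ref{as:MC} holds. For $\epsilon\in(0,H]$ and $\bar\xi\ge0$, set
\[
\tau=\frac{HL}{\epsilon+120LHn\sqrt D\,\bar\xi},\qquad T=\lceil960\tau^2H^2n^2D^{3/2}\rceil,\qquad\beta=\tau/T .
\]
Then a trajectory of length
\[
\tilde{\mathcal O}\left(\Big[\frac{dL^2H^6}{\epsilon^2}+H^3(H+\tmix)\Big](8D)^{\max\{1,p\}}\right)
\]
suffices for the following to hold with probability at least $1-\delta$.
\begin{enumerate}[(1)]
\item If $\bar\xi\ge\xi$, then $\|V^*-V^{\pi_T}\|_\infty\le\epsilon+122LHn\sqrt D\,\bar\xi$.
\item If $\xi$ is unknown and we set $\bar\xi=0$, then a policy $\hat\pi$ computed from the iterates satisfies $\|V^*-V^{\hat\pi}\|_\infty\le12H(\epsilon+120LHn\sqrt D\,\xi)$.
\end{enumerate}
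\end{corollary}

For comparison, \cite{CKM} uses $n'$-step returns, where $\gamma^{2n'}\le\gamma_c^2\kappa_{b,\min}$ for a constant $\gamma_c<1$. Its sample complexity is
\[
\tilde{\mathcal O}\Big(\epsilon^{-3}H^8n'\lambda_{\min}^{-3}\Big[\sum_{i\le n'}(\gamma\zeta_{\max})^i\Big]^2\Big),
\]
and the squared sum is at least (\ref{eq:old}). With a uniform behavior policy and normalized features, our leading term is $\tilde{\mathcal O}(dL^2H^6\lambda_{\min}^{-1}\epsilon^{-2})$. More generally, our bound is polynomial whenever $\log\zeta_0=\mathcal O(1-\gamma)$.

\begin{remark}
The bias in part (1) is of order $LH^2\sqrt D\log(8D)\,\bar\xi$, and the bias in \cite{CKM} is $4H^2\xi_{\mathrm{TD}}$. Appendix \ref{ap:bias} shows that $\xi\le\xi_{\mathrm{TD}}\le(1+\sqrt D)\xi/(1-\gamma_c)$. Hence, for $\bar\xi=\xi$, the two biases vanish on the same instances, and their bounds in terms of $\xi$ agree up to the factor $L\log(8D)$. On a particular instance the bias of \cite{CKM} can be the smaller one. That appendix also shows that the factor $\sqrt D$ is unavoidable at our sample size. In addition, Algorithm \ref{algo} stores the trajectory, whereas the critic of \cite{CKM} is incremental.
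\end{remark}

The next theorem shows that the exponent is optimal. We say that an algorithm \emph{solves} a pair of MDPs if, in each of them, it returns with probability at least $3/4$ a policy whose value is within $\epsilon$ of optimal. Values may be measured from any fixed initial distribution. The algorithm may know both MDPs, and it sees a stationary trajectory from one of them.

\begin{theorem}\label{thm:lower}
Let $\gamma\ge1/2$ and $0<\epsilon\le H/12$. In each case below there are two MDPs that differ only in their rewards, satisfy Assumption \ref{as:MC}, and have $\xi=0$.
\begin{enumerate}[(1)]
\item Let $D\ge92$ and $p\ge0$. The pair has $d=3$, $D_*\le D$ and $\tmix\le2H$. It has a softmax policy $\pi_0$ with $\zeta_0\le\gamma^{-2p}$ and $L=\mathcal O(\max\{1,p\}\log D+\log H)$. Solving it requires at least
\[
\frac{H^2}{432\,\epsilon^2}\Big(\frac D{92}\Big)^{\max\{1,p\}}\quad\text{samples.}
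\]
\item Let $H\ge17$. The pair has $d=|\mathcal A|=2$, $\zeta_{\max}=4$, $D_*\le H^2$ and $\tmix=\mathcal O(H^2)$. Solving it requires at least
\[
\frac{H^2}{4320\,\epsilon^2}\Big(\frac32\Big)^{\lfloor(H-1)/8\rfloor}\quad\text{samples.}
\]
\end{enumerate}
With deterministic rewards, as in \cite{CKM}, both bounds hold with the factor $H^2/\epsilon^2$ removed.
\end{theorem}

Thus, for fixed $\gamma$ and $p$, the minimax sample complexity over problems with the parameters in part (1) is $D^{\max\{1,p\}}\epsilon^{-2}$, up to constants and logarithmic factors.

\section{Proof Sketch of Theorems \ref{thm:critic}, \ref{thm:NAC} and \ref{thm:lower}}\label{sec:sketch}

We state the intermediate results here. Complete proofs are in Appendices \ref{ap:critic}, \ref{ap:actor} and \ref{ap:lower}.

\subsection{Proof Sketch of Theorem \ref{thm:critic}}

Let $\Sigma_i$ be the expectation of $\phi\phi^\top$ at time $i$, when the pair at time $0$ has law $\kappa_b$ and later actions follow $\pi_0$. Define
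\[
C=\sum_{i<n}c_i\Sigma_i\succeq\Sigma,\qquad
M(s)=\sum_a\pi_0(a|s)\phi(s,a)\phi(s,a)^\top,\qquad
\hat C'=\Eh[m_kM(S_{k+1})].
\]
The weights are designed so that one discounted step of $\pi_0$ decreases the weighted second moment.

\begin{proposition}\label{prop:weights}
Under the hypotheses of Theorem \ref{thm:critic}, with probability at least $1-\delta/2$,
\[
\bar m\le3n,\qquad \tfrac78C\preceq\hat C\preceq\tfrac98C,\qquad
\hat C-\gamma^2\hat C'\succeq\tfrac1{5n}\hat C+\tfrac14\Sigma .
\]
\end{proposition}

Part (1) of the theorem then follows from a martingale bound and a covering argument. For part (2), the next inequality transfers the decrease to the nonlinear map $F$ with no remainder term.

\begin{lemma}\label{le:jensen}
If a random variable $U$ takes finitely many values, all at most $1$, then $(\log\E[e^U])^2\le\E[U^2]$.
\end{lemma}

\subsection{Proof Sketch of Theorem \ref{thm:NAC}}

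Define the soft Bellman residual $\mathcal B(\theta)=\Phi\theta-\gamma P\Lambda_\theta\in\mathbb R^{|\mathcal S||\mathcal A|}$. An actor with an ideal critic translates it along the reward vector.

\begin{lemma}\label{le:flow}
For every $\xi'\in(\xi,2H]$, there is a smooth bounded map $w^\circ:\mathbb R^d\to\mathbb R^d$ with $\|\Phi w^\circ(\theta)-Q^{\pi_\theta}\|_\infty\le\xi'$ for all $\theta$. The flow $\Psi_r$ of $\dot\theta=w^\circ(\theta)$ exists for all $r\in\mathbb R$, is jointly continuous, and satisfies
\[
\|\mathcal B(\Psi_r(\theta))-\mathcal B(\theta)-r\mathcal R\|_\infty\le2|r|\xi' .
\]
\end{lemma}

We do not compare $\theta_T$ with the ideal iterate $\Psi_{\beta T}(\theta_0)$. We ask instead where the ideal actor would have had to start in order to arrive at $\theta_T$.

\begin{proposition}\label{prop:back}
Work on the event of Theorem \ref{thm:critic}, and suppose that (\ref{eq:condition}) holds. For all $\xi'>\xi$ close enough to $\xi$, the point $\vartheta=\Psi_{-\beta T}(\theta_T)$ satisfies $\|\Phi(\vartheta-\theta_0)\|_\infty<1$.
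\end{proposition}

The algorithm moves $F$ by about $\beta T\hat b$, and the backward flow moves it by about $-\beta T\hat b$. Hence $F(\vartheta)\approx F(\theta_0)$, and Theorem \ref{thm:critic}(2) with a continuity argument keeps $\vartheta$ near $\theta_0$. So $\pi_T$ is the output of an ideal actor whose initial policy gives every action probability at least $e^{-L}$. A telescoping sum then yields (\ref{eq:main}).

\subsection{Proof Sketch of Theorem \ref{thm:lower}}

The hard instances are unstable scalar systems, in which the next state has mean $(x+a)/\gamma$. Rewards are informative only where this rule is broken, for instance at the boundary of the state space. The features are additive in $x$ and $a$, so softmax policies ignore the state and have linear $Q$-functions. The behavior policy uses the state to stabilize the system, and it therefore rarely sees an informative reward.

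\section{Conclusion}

When only softmax policies have approximately linear $Q$-functions, the cost of off-policy sampling is governed by the softmax policy nearest to the behavior policy. Weights computed once for that policy support an entire run of NAC, and the resulting exponent $\max\{1,p\}$ is optimal. Our upper and lower bounds still differ in the power of $H$ and in the constant that multiplies $D$. We also leave open whether the bias can be reduced to order $H\sqrt D\,\xi$ at the same sample size.

\begin{thebibliography}{99}\small
\bibitem{AKLM} A. Agarwal, S. Kakade, J. Lee and G. Mahajan. On the theory of policy gradient methods: optimality, approximation, and distribution shift. \emph{JMLR}, 2021.
\bibitem{AHKJ} P. Amortila, A. Huang, A. Krishnamurthy and N. Jiang. A unifying view of coverage in linear off-policy evaluation. arXiv:2601.19030.
\bibitem{AJX} P. Amortila, N. Jiang and T. Xie. A variant of the Wang--Foster--Kakade lower bound for the discounted setting. arXiv preprint, 2020.
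\bibitem{BB} S. Bradtke and A. Barto. Linear least-squares algorithms for temporal difference learning. \emph{Machine Learning}, 1996.
\bibitem{CKM} Z. Chen, S. Khodadadian and S. T. Maguluri. Finite-sample analysis of off-policy natural actor-critic with linear function approximation. arXiv:2105.12540.
\bibitem{CM} Z. Chen and S. T. Maguluri. Sample complexity of policy-based methods under off-policy sampling and linear function approximation. \emph{AISTATS}, 2022. See also arXiv:2208.03247.
\bibitem{FKSX} D. J. Foster, A. Krishnamurthy, D. Simchi-Levi and Y. Xu. Offline reinforcement learning: fundamental barriers for value function approximation. \emph{COLT}, 2022.
\bibitem{HTMM} A. Hallak, A. Tamar, R. Munos and S. Mannor. Generalized emphatic temporal difference learning: bias-variance analysis. \emph{AAAI}, 2016.
\bibitem{HC} I. Hamza and Z. Chen. Achieving $\epsilon^{-2}$ sample complexity for single-loop actor-critic under minimal assumptions. arXiv:2605.13639.
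\bibitem{JRSW} Z. Jia, A. Rakhlin, A. Sekhari and C.-Y. Wei. Offline reinforcement learning: role of state aggregation and trajectory data. \emph{COLT}, 2024.
\bibitem{Kakade} S. Kakade. A natural policy gradient. \emph{NeurIPS}, 2001.
\bibitem{LP} M. Lagoudakis and R. Parr. Least-squares policy iteration. \emph{JMLR}, 2003.
\bibitem{Lepski} O. Lepskii. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 1991.
\bibitem{LevinPeres} D. Levin and Y. Peres. \emph{Markov Chains and Mixing Times}. AMS, 2017.
\bibitem{MC} J. M\"uller and S. Cayci. Optimal rates of convergence for entropy regularization in discounted Markov decision processes. arXiv:2406.04163.
\bibitem{SMW} R. Sutton, A. R. Mahmood and M. White. An emphatic approach to the problem of off-policy temporal-difference learning. \emph{JMLR}, 2016.
\bibitem{TWS} V. Tkachuk, G. Weisz and C. Szepesv\'ari. Trajectory data suffices for statistically efficient learning in offline RL with linear $q^\pi$-realizability and concentrability. arXiv:2405.16809.
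\bibitem{Tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\bibitem{LK} L. van der Laan and N. Kallus. Soft fitted Q-iteration without Bellman completeness: occupancy reweighting and temperature annealing. arXiv:2512.23927.
\bibitem{WFK} R. Wang, D. P. Foster and S. Kakade. What are the statistical limits of offline RL with linear function approximation? arXiv:2010.11895.
\bibitem{ZW} S. Zhang and S. Whiteson. Truncated emphatic temporal difference methods for prediction and control. arXiv:2108.05338.
\bibitem{Zheng} Z. Zheng. Computationally efficient offline policy optimization with all-policy linear realizability. arXiv:2611.11423.
\end{thebibliography}

\appendix

\section{Analysis of the Critic}\label{ap:critic}

We use two elementary facts. First, if $\hat C$ is invertible, then for any numbers $e_k$,
\begin{equation}\label{eq:proj}
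\|\Eh[m_k\phi_ke_k]\|_*\le\sqrt{\bar m}\,\max_k|e_k| .
\end{equation}
Indeed, Cauchy--Schwarz gives $u^\top\Eh[m_k\phi_ke_k]\le\|u\|_{\hat C}\,(\Eh[m_ke_k^2])^{1/2}$ for every $u$. Second,
\begin{equation}\label{eq:lip}
\|\pi_\theta(\cdot|s)-\pi_{\theta'}(\cdot|s)\|_1\le\|\Phi(\theta-\theta')\|_\infty .
\end{equation}
To see this, differentiate $\pi_\theta(\cdot|s)$ in a direction $u$, and let $U=\phi(s,A)^\top u$ with $A\sim\pi_\theta(\cdot|s)$. The derivative has $\ell_1$-norm $\E|U-\E U|\le(\E U^2)^{1/2}\le\|\Phi u\|_\infty$.

\subsection{Proof of Proposition \ref{prop:weights}}

\textbf{Stationary means.} For a stationary trajectory, the product $\rho_{k-i+1}\cdots\rho_k$ changes the law of the last $i$ actions from $\pi_b$ to $\pi_0$. Therefore
\[
\E[m_k]=\sum_{i<n}c_i\le2n,\qquad \E[m_k\phi_k\phi_k^\top]=C,\qquad
\E[m_kM(S_{k+1})]=C':=\sum_{i<n}c_i\Sigma_{i+1}.
\]
We have $c_0=1$ and $\Sigma_0=\Sigma$. For $1\le i<n$, we have $c_i-\gamma^2c_{i-1}=\gamma^{2i}/n\ge c_i/(2n)$. By (\ref{eq:leverage}) and the choice of $n$, we also have $\gamma^2c_{n-1}\Sigma_n\preceq2\gamma^{2n}D\Sigma\preceq\Sigma/4$. It follows that
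\begin{equation}\label{eq:population}
C-\gamma^2C'\succeq\Sigma+\tfrac1{2n}(C-\Sigma)-\tfrac14\Sigma\succeq\tfrac1{2n}C+\tfrac14\Sigma .
\end{equation}

\textbf{Concentration.} Let $G_k$ be any one of
\[
\frac{m_k}{2n},\qquad m_kC^{-1/2}\phi_k\phi_k^\top C^{-1/2},\qquad \gamma^2m_kC^{-1/2}M(S_{k+1})C^{-1/2}.
\]
Each is positive semidefinite with norm at most $b=D\Gamma$, by (\ref{eq:leverage}) and $C\succeq\Sigma$. Each has a stationary mean $\bar G\preceq I$; for the third, this uses (\ref{eq:population}). Each is a function of the window $Y_k=(S_{k-n+1},A_{k-n+1},\dots,S_k,A_k,S_{k+1})$.

The matrix Bernstein inequality \cite[Theorem 1.4]{Tropp} applies to independent, centered, symmetric matrices $Z_j$ of size at most $d$, with $\|Z_j\|\le b$ and $\|\sum_j\E Z_j^2\|\le v$. It states that
\[
\Pr\Big(\Big\|\sum_jZ_j\Big\|\ge y\Big)\le2d\exp\Big(-\frac{y^2/2}{v+by/3}\Big).
\]
For $J$ independent stationary copies of $G_k-\bar G$ we may take $v=Jb$. Their average therefore has norm greater than $1/(8n)$ with probability at most $2d\exp(-J/(192n^2b))$.

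Split $\{N,\dots,2N-1\}$ into its $\ell$ residue classes modulo $\ell$. Each class has $J\ge N/(2\ell)$ elements. Let $\alpha=\delta/(4N)$. Within a class, each window starts $t_\alpha$ steps after the previous one ends, and the first starts no earlier than time $t_\alpha$. By the Markov property and successive coupling, the joint law of these windows is within total variation distance $J\alpha$ of that of independent stationary windows.

A union bound over the classes and the three choices of $G_k$ shows that $\|\Eh[G_k]-\bar G\|\le1/(8n)$ for all three, except with probability
\[
N\alpha+6d\ell\exp\big(-N/(384\ell n^2D\Gamma)\big)\le\delta/2 .
\]
The first two claims follow at once. For the third, (\ref{eq:population}) and $\hat C\preceq\frac98C$ give
\[
\hat C-\gamma^2\hat C'\succeq C-\gamma^2C'-\tfrac1{4n}C\succeq\tfrac1{4n}C+\tfrac14\Sigma\succeq\tfrac1{5n}\hat C+\tfrac14\Sigma .
\]

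\subsection{Proof of Lemma \ref{le:jensen}}

The function $z\mapsto(\log z)^2$ has second derivative $2(1-\log z)/z^2$, so it is convex on $(0,e]$. Apply Jensen's inequality to $e^U$.

\subsection{Proof of Theorem \ref{thm:critic}}

Let $\mathcal G$ be the event of Proposition \ref{prop:weights}. On $\mathcal G$ we have $\bar m\le3n$ and $\hat C\succeq\frac78C\succeq\frac78\Sigma$.

\textbf{Part (1).} Define
\[
\Delta_k(\theta)=R_k+\gamma V^{\pi_\theta}(S_{k+1})-Q^{\pi_\theta}(S_k,A_k),\qquad Z(\theta)=\Eh[m_k\phi_k\Delta_k(\theta)].
\]
With $e=\Phi w-Q^{\pi_\theta}$, we have
\[
\hat b-\hat A(\theta)w=Z(\theta)+\Eh\Big[m_k\phi_k\Big(\gamma\sum_a\pi_\theta(a|S_{k+1})e(S_{k+1},a)-e(S_k,A_k)\Big)\Big].
\]
By (\ref{eq:proj}), the last term has norm at most $2\sqrt{3n}\|e\|_\infty$ on $\mathcal G$. It remains to bound $Z(\theta)$ uniformly.

Fix $\theta$ and a vector $u$ with $\|u\|_C=1$, and put $a_k=m_k\phi_k^\top u$. Given the history through $(S_k,A_k)$, the number $a_k$ is known, while $\Delta_k(\theta)$ is centered and lies in an interval of length $2H$. By Hoeffding's lemma, for every $x>0$,
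\[
\E\exp\Big(x\sum_ka_k\Delta_k(\theta)-\frac{x^2H^2}2\sum_ka_k^2\Big)\le1 .
\]
On $\mathcal G$ we have $\sum_ka_k^2\le N\Gamma\|u\|_{\hat C}^2\le9N\Gamma/8$. Markov's inequality with the best $x$ gives
\[
\Pr\Big(\mathcal G\cap\big\{u^\top Z(\theta)>\tfrac32H\sqrt{\Gamma\iota/N}\big\}\Big)\le e^{-\iota}.
\]

Take a $\frac12$-net of the unit sphere of $\|\cdot\|_C$ with at most $5^d$ points. With $h=1/(4H\sqrt N)$, take an $h$-net of $\{\theta:\|\Phi(\theta-\theta_0)\|_\infty\le\sqrt N\}$ in the norm $\|\Phi\cdot\|_\infty$, with at most $(1+8HN)^d\le(9HN)^d$ points. The union bound over both nets costs $(45HN)^de^{-\iota}=\delta/2$. On the rest of $\mathcal G$, every $\theta$ in the second net satisfies
\[
\|Z(\theta)\|_*\le\sqrt{8/7}\,\|Z(\theta)\|_{C^{-1}}\le3\sqrt{8/7}\,H\sqrt{\Gamma\iota/N}.
\]
By (\ref{eq:lip}) and the performance difference identity, moving $\theta$ to the nearest net point changes $V^{\pi_\theta}$ and $Q^{\pi_\theta}$ by at most $H^2h$ in sup-norm. By (\ref{eq:proj}) and $\bar m\le\Gamma$, it changes $Z(\theta)$ by at most $2H^2h\sqrt\Gamma=\frac12H\sqrt{\Gamma/N}$. Since $\iota\ge1$ and $3\sqrt{8/7}+\frac12<4$, part (1) follows.

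\textbf{Part (2).} Work on $\mathcal G$. Let $u=\theta-\theta_0$, $U_k=\phi_k^\top u$, and
\[
y_k=\Lambda_\theta(S_{k+1})-\Lambda_{\theta_0}(S_{k+1})=\log\sum_a\pi_0(a|S_{k+1})e^{\phi(S_{k+1},a)^\top u}.
\]
Since $\|\Phi u\|_\infty\le1$, Lemma \ref{le:jensen} gives $y_k^2\le u^\top M(S_{k+1})u$. Also, $2U_k(U_k-\gamma y_k)\ge U_k^2-\gamma^2y_k^2$. Therefore
\begin{align*}
2u^\top(F(\theta)-F(\theta_0))&=\Eh[2m_kU_k(U_k-\gamma y_k)]\ge u^\top(\hat C-\gamma^2\hat C')u\\
&\ge\tfrac1{5n}\|u\|_{\hat C}^2+\tfrac14\|u\|_\Sigma^2\ge\tfrac2{\sqrt{20n}}\|u\|_{\hat C}\|u\|_\Sigma .
\end{align*}
The left side is at most $2\|u\|_{\hat C}\|F(\theta)-F(\theta_0)\|_*$. Hence $\|u\|_\Sigma\le\sqrt{20n}\,\|F(\theta)-F(\theta_0)\|_*$, and (\ref{eq:leverage}) completes the proof.

\section{Analysis of the Actor}\label{ap:actor}

\subsection{Proof of Lemma \ref{le:flow}}

Taking $w=0$ shows that $\xi\le H$, so the range of $\xi'$ is nonempty. For each $\theta$, choose $w$ with $\|\Phi w-Q^{\pi_\theta}\|_\infty\le\xi$. Because $Q^{\pi_\theta}$ is continuous in $\theta$, the same $w$ has error less than $\xi'$ on a neighborhood of $\theta$. Combine these vectors with a smooth partition of unity subordinate to the neighborhoods. By convexity of the norm, the resulting smooth map $w^\circ$ has error at most $\xi'$ everywhere. In particular $\|\Phi w^\circ(\theta)\|_\infty\le3H$, so $w^\circ$ is bounded. Its flow is therefore global and jointly continuous.

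The Jacobian of $\mathcal B$ is $(I-\gamma P_{\pi_\theta})\Phi$, and the Bellman equation reads $(I-\gamma P_{\pi_\theta})Q^{\pi_\theta}=\mathcal R$. Along the flow, we thus have
\[
\frac{d}{dr}\mathcal B(\theta)=\mathcal R+(I-\gamma P_{\pi_\theta})\big(\Phi w^\circ(\theta)-Q^{\pi_\theta}\big).
\]
The last term has sup-norm at most $2\xi'$. Integrating in $r$ proves the lemma.

\subsection{Proof of Proposition \ref{prop:back}}

Let $\tau=\beta T$. Interpolate the iterates by $\theta(r)=\theta_t+(r-\beta t)w_t$ for $\beta t\le r\le\beta(t+1)$, and put $\vartheta(r)=\Psi_{-r}(\theta(r))$. The curve $\vartheta(\cdot)$ is continuous on $[0,\tau]$, with $\vartheta(0)=\theta_0$ and $\vartheta(\tau)=\vartheta$.

\textbf{Step 1: Both critics have small residuals.} The constraint in (\ref{eq:critic}) and (\ref{eq:leverage}) give
\[
\|\Phi w_t\|_\infty\le\sqrt{8D/7}\,\|w_t\|_{\hat C}\le\sqrt{8D/7}\cdot3H\sqrt{3n}\le W:=6H\sqrt{nD}.
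\]
Hence each point $\theta=\Psi_{-r'}(\theta(r))$ with $0\le r'\le r\le\tau$ satisfies
\[
\|\Phi(\theta-\theta_0)\|_\infty\le\tau(W+3H)\le9\tau H\sqrt{nD}\le\sqrt N .
\]
The last inequality follows from the term $\mathcal E_2$ in (\ref{eq:condition}). At all these points, Theorem \ref{thm:critic}(1) gives
\begin{equation}\label{eq:eta}
\|\hat A(\theta)w^\circ(\theta)-\hat b\|_*\le\eta:=2\sqrt{3n}\,\xi'+4H\sqrt{\Gamma\iota/N}.
\end{equation}
The vector $w^\circ(\theta_t)$ is feasible in (\ref{eq:critic}), because $\|\Phi w^\circ(\theta_t)\|_\infty\le3H$. Therefore $\|\hat A(\theta_t)w_t-\hat b\|_*\le\eta$ as well.

\textbf{Step 2: The round trip nearly preserves $F$.} On the $t$-th segment, $\frac d{dr}F(\theta(r))=\hat A(\theta(r))w_t$. By (\ref{eq:proj}) and (\ref{eq:lip}),
\[
\|(\hat A(\theta(r))-\hat A(\theta_t))w_t\|_*\le\sqrt{3n}\,\beta W^2 .
\]
Integrating along the path of the algorithm gives
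\[
\|F(\theta(r))-F(\theta_0)-r\hat b\|_*\le r\big(\eta+\sqrt{3n}\,\beta W^2\big).
\]
Integrating (\ref{eq:eta}) along the flow from $\vartheta(r)$ to $\theta(r)$ gives
\[
\|F(\theta(r))-F(\vartheta(r))-r\hat b\|_*\le r\eta .
\]
We subtract and use (\ref{eq:condition}). For all $r\in[0,\tau]$,
\begin{align*}
\sqrt{20nD}\,\|F(\vartheta(r))-F(\theta_0)\|_*
&\le\tau\sqrt D\Big(4\sqrt{60}\,n\xi'+8\sqrt{20}\,H\sqrt{n\Gamma\iota/N}+36\sqrt{60}\,\beta H^2n^2D\Big)\\
&\le36\tau\sqrt D\,(n\xi'+\mathcal E_2+\mathcal E_3)\\
&\le\tfrac9{10}+36\tau n\sqrt D\,(\xi'-\xi).
\end{align*}
The right side is less than $1$ when $\xi'$ is close enough to $\xi$.

\textbf{Step 3: Continuity.} If $\|\Phi(\vartheta(r)-\theta_0)\|_\infty$ were equal to $1$ for some $r$, then Theorem \ref{thm:critic}(2) and Step 2 would show that it is less than $1$. This continuous function of $r$ starts at $0$ and never equals $1$, so it stays below $1$ on $[0,\tau]$.

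\subsection{Proof of Theorem \ref{thm:NAC}}

Take $\xi'$ and $\vartheta$ from Proposition \ref{prop:back}, and let $\tau=\beta T$. By Lemma \ref{le:flow},
\begin{equation}\label{eq:shift}
\|\mathcal B(\theta_T)-\mathcal B(\vartheta)-\tau\mathcal R\|_\infty\le2\tau\xi' .
\end{equation}
For any $\theta$, we have $\mathcal B(\theta)(s,a)=\log\pi_\theta(a|s)+\Lambda_\theta(s)-\gamma(P\Lambda_\theta)(s,a)$. Take the expected discounted sum of (\ref{eq:shift}) along any policy $\pi$ started at $s$. The terms in $\Lambda$ telescope, and we obtain
\[
\left|\tau V^\pi(s)-\Lambda_{\theta_T}(s)+\Lambda_\vartheta(s)
-\E_\pi\Big[\sum_{k\ge0}\gamma^k\log\frac{\pi_T(A_k|S_k)}{\pi_\vartheta(A_k|S_k)}\Big]\right|\le2H\tau\xi' .
\]
For $\pi=\pi_T$, the expectation is a sum of Kullback--Leibler (KL) divergences, so it is nonnegative. For an optimal policy it is at most $HL$, because $\pi_T(a|s)\le1$ and $\pi_\vartheta(a|s)\ge e^{-2}\pi_0(a|s)\ge e^{-L}$. Subtracting the two cases gives
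\[
\tau\big(V^*(s)-V^{\pi_T}(s)\big)\le HL+4H\tau\xi' .
\]
Neither the algorithm nor the event of Theorem \ref{thm:critic} depends on $\xi'$, so we may let $\xi'\downarrow\xi$.

\subsection{Proof of Corollary \ref{co:sc}}

Choose $N$ to satisfy the hypothesis of Theorem \ref{thm:critic} and $N\ge120^2\tau^2H^2nD\Gamma\iota$. By (\ref{eq:Gamma}) and $\tau\le HL/\epsilon$, this is possible with $N$ of the stated order. With these choices of $N$ and $T$, each of $\mathcal E_2$ and $\mathcal E_3$ contributes at most $1/3$ to the left side of (\ref{eq:condition}).

\textbf{Part (1).} Since $\xi\le\bar\xi$, the term $\mathcal E_1$ also contributes at most $1/3$. Theorem \ref{thm:NAC} bounds the error by $\epsilon+120LHn\sqrt D\,\bar\xi+4H\xi$. The claim follows because $L\ge2$.

\textbf{Part (2).} We use Lepski's method \cite{Lepski}. For $1\le t\le T$, let
\[
\hat Q_t=\frac{\Phi(\theta_t-\theta_0)}{\beta t},\qquad r_t=\frac{H(L+1)}{\beta t}.
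\]
For each $(s,a)$, intersect the intervals $[\hat Q_t(s,a)-r_t,\hat Q_t(s,a)+r_t]$ for $t=1,2,\dots$ for as long as the intersection is nonempty. Let $\hat Q(s,a)$ be the midpoint of the result, and let $\hat\pi$ be greedy for $\hat Q$.

Let $t^*$ be the largest $t\le T$ with $120\beta tn\sqrt D\,\xi\le1$. If $t^*=0$, then $120n\sqrt D\,\xi>1$ because $\beta\le1$, and the claimed bound exceeds $2H$. Otherwise, $1/(\beta t^*)\le\max\{\epsilon/(HL),\,240n\sqrt D\,\xi\}$.

For $1\le t\le t^*$, condition (\ref{eq:condition}) holds with $t$ in place of $T$. So does (\ref{eq:shift}), with right side at most $1$ and with $\|\mathcal B(\vartheta)-\mathcal B(\theta_0)\|_\infty\le2$. For $g=\beta t\hat Q_t$, we have
\[
\mathcal B(\theta_t)-\mathcal B(\theta_0)=g-\gamma Pv,\qquad v(s)=\log\sum_a\pi_0(a|s)e^{g(s,a)},
\]
and $|v(s)-\max_ag(s,a)|\le L-2$. Hence $\hat Q_t$ satisfies the Bellman optimality equation up to an error of $(L+1)/(\beta t)$, which gives $\|\hat Q_t-Q^*\|_\infty\le r_t$.

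The first $t^*$ intervals therefore all contain $Q^*(s,a)$, so $\|\hat Q-Q^*\|_\infty\le2r_{t^*}$. Each action of $\hat\pi$ then has $Q^*$-value within $4r_{t^*}$ of the best. It follows that $\|V^*-V^{\hat\pi}\|_\infty\le4Hr_{t^*}\le6H^2L/(\beta t^*)$, which proves the claim.

\section{Proof of Theorem \ref{thm:lower}}\label{ap:lower}

\subsection{A Common Reduction}

\begin{lemma}\label{le:template}
Let $\mathcal A\subset\mathbb R$ satisfy $\mathcal A=-\mathcal A$ and $\max\mathcal A\ge1$. Given a function $x$ on $\mathcal S$, put $q(s,a)=x(s)+a$ and $h=q-\gamma Px$. Suppose that $|h|\le3$, that each feature is the sum of a function of $s$ and a function of $a$, and that $1$ and $q$ are features. Let $\omega=\kappa_b(h\ne0)$ and $\epsilon\le H/12$.

For $\sigma=\pm1$, let the rewards take values in $\{-1,1\}$ with mean $2\sigma\epsilon h/H$, independently of the next state. Then both MDPs have $\xi=0$, and solving the pair requires at least $H^2/(288\,\omega\epsilon^2)$ samples. If the rewards equal their means, it requires at least $1/(2\omega)$ samples.
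\end{lemma}

\begin{proof}
The terms in $x$ telescope, so for every policy $\pi$,
\[
Q^\pi(s,a)=\frac{2\sigma\epsilon}H\Big(q(s,a)+\E_\pi\Big[\sum_{k\ge1}\gamma^kA_k\ \Big|\ S_0=s,A_0=a\Big]\Big).
\]
Because the features are additive, a softmax policy does not depend on the state. The expectation is then a constant, and so $\xi=0$.

An optimal policy always plays $\sigma\max\mathcal A$. From any initial state, the suboptimalities of a given policy in the two MDPs thus sum to $4\epsilon\max\mathcal A>2\epsilon$. No policy is $\epsilon$-optimal in both, so the two laws of the data must be at total variation distance at least $1/2$.

For $|y|\le1/2$, the KL divergence between signs with means $y$ and $-y$ is $y\log\frac{1+y}{1-y}\le4y^2$. Here $|y|\le6\epsilon/H$, and $y=0$ unless $h\ne0$. By the chain rule, $K$ stationary samples have KL divergence at most $144K\omega\epsilon^2/H^2$. Pinsker's inequality requires this to be at least $1/2$. With deterministic rewards, the total variation distance is at most $K\omega$.
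\end{proof}

\subsection{Proof of Part (1)}

\textbf{The case $p\le1$.} Take one state with $x=0$, actions $\{-1,0,1\}$, and features $(1,a,|a|)$. Let $\pi_b=\pi_0$ play each nonzero action with probability $1/D$; this is a softmax policy. The features span all functions, so $D_*=D$. Also $\zeta_0=1$, $L=2+\log D$ and $\omega=2/D$. Lemma \ref{le:template} gives the claim.

\textbf{The case $p>1$: construction.} Let $\zeta=\gamma^{-2p}$ and $J=\lfloor\log(D/23)/(2\log(1/\gamma))\rfloor$. Since $\gamma\ge1/2$ and $D\ge92$, we have
\[
J\ge1,\qquad D/92\le\gamma^{-2J}\le D/23 .
\]
A state is a pair $(x,y)$, with $x\in\mathcal X=\{\pm\gamma^j:0\le j<J\}$ and $y\in\{-1,1\}$. The coordinate $y$ is a fresh fair sign at every step. The actions and features are
\[
\mathcal A=\{0\}\cup\{\pm\gamma^J-x:x\in\mathcal X\},\qquad \phi=\big(1,\ q,\ y+\mathbf 1\{a\ne0\}\big),
\]
where $q=x+a$. The next value $x'$ is determined as follows.
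\begin{itemize}
\item If $a=0$ and $|x|<1$, or if $|q|=\gamma^J$, then $x'=q/\gamma$. Here $h=0$.
\item Otherwise $x'$ is uniform on $\{\pm\gamma^{J-1}\}$. Here $|h|=|q|\le3$.
\end{itemize}
Let $\pi_0$ spread a total mass of $\nu=\zeta^{-J}/2$ equally over the nonzero actions, and play $0$ otherwise. It is the softmax policy of a parameter of the form $(0,0,c)$. The behavior policy draws from $\pi_0$ with probability $1/\zeta$. With the remaining probability it \emph{resets}, by choosing uniformly between the two actions $\pm\gamma^J-x$.

\textbf{Parameters.} We have $\pi_b\ge\pi_0/\zeta>0$, so $\zeta_0\le\zeta$. There are at most $4J$ nonzero actions, so
\[
L\le2+\log(8J)+J\log\zeta=\mathcal O(p\log D+\log H).
\]
A reset has probability $1-1/\zeta\ge1/H$. It makes the next state uniform on the four states with $|x|=\gamma^{J-1}$, from which every state can be reached. Hence Assumption \ref{as:MC} holds and $\tmix\le\lceil H\log4\rceil\le2H$.

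Under $\kappa_b$, the pair $(x,a)$ has the same law as $(-x,-a)$, and $y$ is independent of it. Let $z=y+\mathbf 1\{a\ne0\}-\kappa_b(a\ne0)$. Then $1,q,z$ form an orthogonal basis of the feature space, with $|z|\le2$ and $\E z^2\ge1$. Moreover, $|q|\ge\gamma^J$ unless a nonzero action is drawn from $\pi_0$, so $\E q^2\ge\gamma^{2J}/2$. Therefore
\[
D_*=\max\Big(1+\frac{q^2}{\E q^2}+\frac{z^2}{\E z^2}\Big)\le5+18\gamma^{-2J}\le D .
\]

\textbf{Informative samples.} We can have $h\ne0$ only if a nonzero action is drawn from $\pi_0$, or if $a=0$ and $|x|=1$. Every nonzero action leads to $|x'|=\gamma^{J-1}$, so the second case requires $J$ consecutive zero actions. Each of these has conditional probability at most $1/\zeta$. Hence
\[
\omega\le\nu+\zeta^{-J}=\tfrac32\gamma^{2pJ}\le\tfrac32(92/D)^p,
\]
and Lemma \ref{le:template} gives the claim.

\subsection{Proof of Part (2)}

Let $J=\lfloor(H-1)/8\rfloor\ge2$. Take states $x\in\{-J,\dots,J\}$, actions $\{-1,1\}$, and features $(1,q)$ with $q=x+a$. The next state is determined as follows.
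\begin{itemize}
\item If $|q|<J$, then $x'=q+B\sgn(q)$, where $B$ is Bernoulli with mean $|q|/(H-1)\le1/8$. Here $\E x'=q/\gamma$, so $h=0$.
\item If $|q|\ge J$, then $x'=J\sgn(q)$. Here $|h|\le1+J/H\le2$.
\end{itemize}
The behavior policy plays $-\sgn(x)$ with probability $3/4$ when $x\ne0$, and is uniform at $0$. Thus $\zeta_{\max}=4$. The chain is irreducible, and it has a self-loop at $J$. By symmetry $\E q=0$, and $\E q^2\ge\E[\mathrm{Var}(a\mid x)]\ge3/4$. Hence $D_*\le1+\frac43(J+1)^2\le H^2$.

Let $v(x)=(3/2)^{|x|}$. In both transition cases, $\E[v(x')\mid q]\le\frac{17}{16}v(q)$. Also, $\E[v(q)\mid x]$ equals $\frac78v(x)$ for $x\ne0$, and equals $\frac32$ for $x=0$. Therefore
\begin{equation}\label{eq:drift}
\E[v(x')\mid x]\le0.93\,v(x)+0.7 .
\end{equation}
The stationary mean of $v$ is thus at most $10$. Since $h\ne0$ requires $|x|\ge J-1$, Markov's inequality gives $\omega\le15(2/3)^J$. Lemma \ref{le:template} now yields the lower bound.

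It remains to bound the mixing time. By (\ref{eq:drift}) and $0.93^6<2/3$, the mean of $v$ after $6J$ steps is at most $11$ from any start. At that time, $|x|\le7$ with probability at least $1/2$. From such a state, the chain is at $0$ exactly nine steps later with probability at least $c/H$, for an absolute constant $c>0$. Indeed, it can walk straight to $0$, and spend the remaining time on loops $0\to1\to0$ and at most one loop $0\to2\to1\to0$. Doeblin's condition then gives $\tmix=\mathcal O((6J+9)H)=\mathcal O(H^2)$.

\section{Discussion of the Function Approximation Bias}\label{ap:bias}

\textbf{Comparison of $\xi$ and $\xi_{\mathrm{TD}}$.} Let $\Pi$ be the projection onto the feature space in $L^2(\kappa_b)$. Its operator norm in $\|\cdot\|_\infty$ is at most $\sqrt{D_*}$. The fixed point $w_\pi$ of the $n'$-step critic in \cite{CKM} satisfies
\[
Q^\pi-\Phi w_\pi=(I-\Pi)Q^\pi+\Pi(\gamma P_\pi)^{n'}(Q^\pi-\Phi w_\pi).
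\]
For a softmax policy, the first term has sup-norm at most $(1+\sqrt D)\xi$. Moreover, $\gamma^{n'}\sqrt{D_*}\le\gamma_c$. Hence $\xi\le\xi_{\mathrm{TD}}\le(1+\sqrt D)\xi/(1-\gamma_c)$.

\textbf{The factor $\sqrt D$ is necessary.} Let $D>2$ and $0<\bar\xi\le\sqrt{2/D}$. Draw the states independently, with $x=1$ with probability $\omega$ and $x=\sqrt{2/D}$ otherwise. Take actions $\pm1$, a uniform behavior policy, features $(1,xa)$, and rewards $\sigma\bar\xi\sqrt{D/2}\,a\,\mathbf 1\{x=1\}$ for $\sigma=\pm1$.

Every $Q^\pi$ equals the reward plus a constant, so $\xi\le\bar\xi$. For every $\omega$, we also have $D_*\le1+D/2\le D$ and $\tmix\le1$, and $\theta_0=0$ gives $p=0$. Started from $x=1$, each policy loses at least $\bar\xi\sqrt{D/2}$ for one of the two signs. For any fixed sample size, the signs become indistinguishable as $\omega\to0$. Hence no sup-norm guarantee whose sample size is independent of $\kappa_{b,\min}$ can have a bias of smaller order than $\sqrt D\,\bar\xi$.

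\end{document}
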